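# Uniformly accurate approximations to the information matrix of exponential family mixtures with log-concave mixing densities

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fisher information matrix (FIM) of a mixture is often replaced by a complete data FIM, a practice so far justified mainly for large clusters. A continuous latent variable can be redefined in many ways, and each definition gives a different approximation. We study the infimum $\widetilde{\mathcal I}_j$ over smooth redefinitions that involve interactions of at most $j$ observations. It is the value of a linear least squares problem that does not contain the marginal likelihood. Suppose that the observations follow exponential families independently given random effects, that the natural parameters are linear in the fixed and random effects, and that the random effects have a log-concave density. We prove that the fixed effects block of $\widetilde{\mathcal I}_0$ is at most twice that of the true FIM. For all parameters, including those of the mixing density, the error of $\widetilde{\mathcal I}_j$ is at most $4^{1-\lfloor\sqrt{j+1}\rfloor}$ times the error of $\widetilde{\mathcal I}_0$. These constants do not depend on the cluster size, dimension, design, exponential family or mixing density. The order $\sqrt j$ in the exponent cannot be improved.

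**Keywords** Fisher information · Complete data · Clustered sampling · Data augmentation · Generalized linear mixed model

## 1 Introduction

The Fisher information matrix (FIM) of a mixture is needed for standard errors, scoring algorithms and experimental design. It is hard to evaluate, being an expectation over the whole sample space of a ratio of integrals. A common substitute is the FIM of the complete data, meaning the observations together with the latent variable. This paper asks how accurate such a substitute can be made.

Raim et al. (2017) studied clusters of $m$ observations that share a latent subpopulation. For finite mixtures of an exponential family, they proved that the true and complete data FIMs approach each other exponentially fast in $m$. They also noted convergence in two continuous mixtures, including the Dirichlet-multinomial case of Neerchal and Morel (1998). They asked whether the theory extends beyond their setting, and how the approximation can be reliably improved when $m$ is not large.

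Subsequent theory has largely concerned large clusters. For generalized linear mixed models with normal random effects, Jiang et al. (2022) found the leading behavior of the information, and Maestrini et al. (2024) found the second term. Nguyen and Ho (2026) obtained its orders of growth in Gaussian admixtures. For clusters of a given size, the usual tools are quasi-likelihood and related approximations (Breslow and Clayton 1993; Waite and Woods 2015), which come without uniform error bounds.

We address both questions for log-concave mixing densities, in models whose natural parameters are linear in the fixed and random effects. This covers the Dirichlet-multinomial model and generalized linear mixed models with canonical link and normal random effects, including crossed and spatial designs. We define complete data approximations $\widetilde{\mathcal I}_0\succeq\widetilde{\mathcal I}_1\succeq\cdots\succeq\mathcal I$ to the true FIM $\mathcal I$. The matrix $\widetilde{\mathcal I}_j$ requires integration over at most $j+1$ observations at a time. Writing $\beta$ for the fixed effects, we prove that

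$$
\mathcal I_{\beta\beta}\preceq(\widetilde{\mathcal I}_0)_{\beta\beta}\preceq 2\,\mathcal I_{\beta\beta}
\qquad\text{and}\qquad
\widetilde{\mathcal I}_j-\mathcal I\preceq 4^{1-\lfloor\sqrt{j+1}\rfloor}\,(\widetilde{\mathcal I}_0-\mathcal I).
$$

Thus, in every such model, the latent variable can be chosen before seeing the data so that essentially no more than half of the information on the fixed effects is missing. Order $j=O(\log^2(1/\varepsilon))$ gives that block to relative error $\varepsilon$, whatever the cluster size. We show that this order is optimal. We also show that the first bound fails, with any constant, for variance components, without log-concavity, and outside exponential families. Discrete mixing distributions are not covered.

Minimizing the complete data information over definitions of the latent variable is an idea of Meng and van Dyk (1997). In normal linear models, partial non-centering removes all missing information on the fixed effects (Papaspiliopoulos et al. 2003). Versions for other models have been based on normal approximations to the posterior (Christensen et al. 2006). We know of no earlier guarantee that is uniform over non-normal models.

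The proofs use three established tools. The first is the inequality of Brascamp and Lieb (1976). The second is the decomposition of Hoeffding (1948). The third is the representation of the information in a marginal density by vector fields (Ball et al. 2003; Artstein et al. 2004). The new steps are to bound the size of such a field by the observed data information, and to show that its Hoeffding truncations produce mutually orthogonal errors.

Section 2 formulates the problem, and Section 3 proves the bounds. Section 4 relates them to data augmentation and design. Section 5 gives examples, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2 Problem formulation

Let the random effect $u$ have density $g(u\mid\gamma)$, positive on a fixed open convex set $O\subseteq\mathbb R^d$ and zero elsewhere. Given $u$, the observations $Y=(Y_1,\dots,Y_m)$ are independent, with densities

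$$
f_i(y\mid\eta_i)=\exp\{\eta_i^{\mathrm T}y-\psi_i(\eta_i)\},\qquad \eta_i=X_i\beta+Z_iu, \tag{1}
$$

with respect to fixed measures. The matrices $X_i$ and $Z_i$ are known and arbitrary. The families have full rank, and $\eta_i$ lies in the interior of the natural parameter space for all $u\in O$. Taking $X_i=0$ and $Z_i=I$, with a common family, gives clustered sampling with a continuous mixing distribution.

We fix an interior value $\theta_0$ of $\theta=(\beta,\gamma)\in\mathbb R^q$ and evaluate everything there. The parameter $\gamma$ may be absent. Let $p(u,y)$ be the joint density, and put

$$
\xi_i=Y_i-\psi_i'(\eta_i),\qquad F_i(u)=\psi_i''(\eta_i),\qquad \sigma(u)=\frac{\partial}{\partial\gamma}\log g(u\mid\gamma).
$$

The score of $(u,Y)$, the score of $Y$ and the true FIM are

$$
S_c=\begin{pmatrix}\sum_iX_i^{\mathrm T}\xi_i\\ \sigma(u)\end{pmatrix},\qquad S=E(S_c\mid Y),\qquad \mathcal I=E(SS^{\mathrm T}).
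$$

Throughout we make the following regularity assumptions. The density $g$ is locally Lipschitz on $O$, and is differentiable in $(u,\gamma)$ at $(u,\gamma_0)$ for almost every $u$. The score $S_c$ is square integrable. Differentiation under the integral is valid, so that $S$ is indeed the score of $Y$. The substantive assumption, stated wherever it is needed, is

**(LC)** The function $-\log g(\cdot\mid\gamma_0)$ is convex on $O$.

We next describe other choices of complete data. Let $\mathcal C$ be the space of measurable fields $w(u,y)\in\mathbb R^d$ that are smooth in $u$, vanish for $u$ outside a compact subset of $O$, and are bounded together with each of their $u$-derivatives. Let $\mathcal C_j$ consist of finite sums of such fields, each depending on at most $j$ of the observations. Define

$$
Dw=-\frac{\operatorname{div}_u(pw)}{p}=-\operatorname{div}_uw-w^{\mathrm T}\nabla\log g-\sum_i(Z_iw)^{\mathrm T}\xi_i. \tag{2}
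$$

Then $Dw\in L^2$, and integration over $u$ gives $E(Dw\mid Y)=0$. Such functions are familiar as Monte Carlo control variates (Assaraf and Caffarel 1999).

Let $w$ now be a $d\times q$ matrix with columns in $\mathcal C_j$. Define a new latent variable $\zeta$ by

$$
u=\zeta-w(\zeta,Y)(\theta-\theta_0). \tag{3}
$$

For $\theta$ near $\theta_0$, this is a diffeomorphism of $O$ for every value of $Y$. The model for $Y$ is unchanged. We call (3) a *scheme of order $j$*. The pair $(\zeta,Y)$ has density $p_\theta(u,y)\det(\partial u/\partial\zeta)$. Its score at $\theta_0$ is therefore $S_c+Dw$, with $D$ applied to each column, and its FIM is

$$
\widetilde{\mathcal I}_w=E\{(S_c+Dw)(S_c+Dw)^{\mathrm T}\}.
$$

Let $\mathcal N_j$ be the closure of $D\mathcal C_j$ in $L^2$. Let $S_j$ be the residual of $S_c$ after coordinatewise projection onto $\mathcal N_j$. The *approximate information matrix of order $j$* is

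$$
\widetilde{\mathcal I}_j=E(S_jS_j^{\mathrm T}).
$$

**Lemma 1** *Every scheme of order $j$ satisfies $\widetilde{\mathcal I}_w\succeq\widetilde{\mathcal I}_j$, and $\widetilde{\mathcal I}_j$ is a limit of such matrices. Moreover,*

$$
\widetilde{\mathcal I}_j-\mathcal I=E\{(S_j-S)(S_j-S)^{\mathrm T}\}\succeq0.
$$

*Proof* We have $S_c+Dw=S_j+N$, where the coordinates of $N$ belong to $\mathcal N_j$. Hence $\widetilde{\mathcal I}_w=\widetilde{\mathcal I}_j+E(NN^{\mathrm T})$, and $N$ can be made arbitrarily small. The last identity follows from $E(S_j\mid Y)=S$. It is the missing information principle of Orchard and Woodbury (1972). □

Because projection is linear, matrix inequalities can be proved one direction at a time. Fix $e=(e_\beta,e_\gamma)\in\mathbb R^q$ and put $x_i=X_ie_\beta$. From now on, $S_c,S,S_j,\sigma$ denote the scalars $e^{\mathrm T}S_c,\ e^{\mathrm T}S,\ e^{\mathrm T}S_j,\ e_\gamma^{\mathrm T}\sigma$. With $\|\cdot\|$ the $L^2$ norm, write

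$$
I=\|S\|^2,\qquad M_j=\|S_j\|^2-I=e^{\mathrm T}(\widetilde{\mathcal I}_j-\mathcal I)e.
$$

To make the least squares problem explicit, we use the Hoeffding decomposition conditional on $u$. Any $h\in L^2$ is an orthogonal sum of the components

$$
h_C=\sum_{A\subseteq C}(-1)^{|C\setminus A|}E(h\mid u,Y_A),\qquad C\subseteq\{1,\dots,m\}.
$$

The component $h_C$ depends only on $(u,Y_C)$, and it vanishes when any one $Y_i$ with $i\in C$ is integrated out. Put $\Pi_nh=\sum_{|C|=n}h_C$ and $\Pi_{\le n}=\Pi_0+\dots+\Pi_n$. We say that $h$ has *degree at most $n$* if $\Pi_{\le n}h=h$.

If $w\in\mathcal C$, then $w_C\in\mathcal C_{|C|}$. Indeed, exponential family integrals may be differentiated under the integral sign, and all conditional moments of $\xi_i$ are locally bounded in $u$. Let $p_C$ be the density of $(u,Y_C)$, and put $D_Cw=-\operatorname{div}_u(p_Cw)/p_C$. Then

$$
Dw_C=D_Cw_C-\sum_{i\notin C}(Z_iw_C)^{\mathrm T}\xi_i.
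$$

Integrating out $Y_i$, $i\in C$, in $D_Cw_C$ gives $D_{C\setminus i}E(w_C\mid u,Y_{C\setminus i})=0$. So the first term is a component with index $C$, and the $i$th summand is a component with index $C\cup\{i\}$. Therefore

$$
(Dw)_C=D_Cw_C-\sum_{i\in C}(Z_iw_{C\setminus i})^{\mathrm T}\xi_i. \tag{4}
$$

In particular, every element of $S_c+\mathcal N_j$ has degree at most $j+1$. For $w\in\mathcal C_j$, the quantity $\|S_c+Dw\|^2$ is a sum of integrals over $u$ and at most $j+1$ observations. Neither the marginal density of $Y$ nor the posterior appears. At order zero,

$$
e^{\mathrm T}\widetilde{\mathcal I}_0e=\inf_{w\in\mathcal C_0}\Big[E\Big\{\sigma-\frac{\operatorname{div}(gw)}{g}\Big\}^2+\sum_iE\,(x_i-Z_iw)^{\mathrm T}F_i(x_i-Z_iw)\Big]. \tag{5}
$$

The two terms in (5) are the costs of reweighting and of moving the mixing distribution. They correspond to the two kinds of diagonal block in the approximation of Raim et al. (2017). For a continuous distribution one cost can be traded against the other, and the minimum has the form of the Wasserstein–Fisher–Rao metric (Chizat et al. 2018; Liero et al. 2018). The inequality $\mathcal I\preceq\widetilde{\mathcal I}_0$ is of a known type (Gill and Levit 1995; Luise and Savaré 2021). Our concern is with bounds in the opposite direction.

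## 3 Accuracy of approximate information matrices

The argument has three steps. We bound posterior variances, use duality to find a small field that removes all the missing information, and then truncate that field.

Let $\mathcal V$ be the Hilbert space of collections $v=(v_1,\dots,v_m)$ of functions of $(u,Y)$, with $v_i$ of the same dimension as $Y_i$, and with inner product

$$
\langle v,t\rangle_F=E\sum_iv_i^{\mathrm T}F_it_i.
$$

Since $F_i$ depends only on $u$, the Hoeffding decomposition is also orthogonal in $\mathcal V$. Write $x=(x_i)$ and $Zw=(Z_iw)$. Let $\Gamma$ be the closure of $\{(Dw,Zw):w\in\mathcal C\}$ in $L^2\times\mathcal V$, and let

$$
\mathcal D=\{(\varphi,v)\in L^2\times\mathcal V:\ E(\varphi\,Dw)=\langle v,Zw\rangle_F\ \text{ for all }w\in\mathcal C\}.
$$

Taking orthogonal complements twice shows that

$$
(h,t)\in\Gamma\iff E(\varphi h)=\langle v,t\rangle_F\ \text{ for all }(\varphi,v)\in\mathcal D. \tag{6}
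$$

Membership in $\mathcal D$ is the weak form of the equation $\nabla_u\varphi=\sum_iZ_i^{\mathrm T}F_iv_i$.

Under (1), the negative log-likelihood has Hessian $\sum_iZ_i^{\mathrm T}F_iZ_i$ in $u$, whatever the data. The Brascamp–Lieb inequality for the posterior then gives the following lemma. The details are in the Appendix.

**Lemma 2** *Under (LC), every $(\varphi,v)\in\mathcal D$ satisfies $E\operatorname{Var}(\varphi\mid Y)\le\|v\|_F^2$.*

**Proposition 1** *Assume (LC).*

(a) *If $h\in L^2$ and $E(h\mid Y)=0$, there is $t\in\mathcal V$ with $(h,t)\in\Gamma$ and $\|t\|_F\le\|h\|$.*

(b) *If $e_\gamma=0$, there is $v^*\in\mathcal V$ with $(S-S_c,\ x-v^*)\in\Gamma$ and $\|v^*\|_F^2\le I$.*

*Proof* (a) For $(\varphi,v)\in\mathcal D$, Lemma 2 gives

$$
|E(\varphi h)|=|E\operatorname{Cov}(\varphi,h\mid Y)|\le\|h\|\,\|v\|_F.
$$

Hence $v\mapsto E(\varphi h)$ is a well-defined linear functional of norm at most $\|h\|$ on a subspace of $\mathcal V$. Let $t$ be its Riesz representative and apply (6).

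(b) By Lemma 2, the bilinear form

$$
Q\{(\varphi,v),(\varphi',v')\}=\langle v,v'\rangle_F-E\operatorname{Cov}(\varphi,\varphi'\mid Y)
$$

is positive semidefinite on $\mathcal D$. When $e_\gamma=0$ we have $S_c=\sum_ix_i^{\mathrm T}\xi_i$. Thus $\|x\|_F^2=\|S_c\|^2$ and $\nabla_u(-S_c)=\sum_iZ_i^{\mathrm T}F_ix_i$. Integration by parts shows that $(-S_c,x)\in\mathcal D$. The value of the form at this pair is exactly the observed data information:

$$
Q\{(-S_c,x),(-S_c,x)\}=\|S_c\|^2-E\operatorname{Var}(S_c\mid Y)=I.
$$

Also $Q\{(\varphi,v),(\varphi,v)\}\le\|v\|_F^2$. The Cauchy–Schwarz inequality for $Q$ therefore gives

$$
\big|\langle v,x\rangle_F-E\{\varphi(S-S_c)\}\big|\le I^{1/2}\|v\|_F\qquad\text{for all }(\varphi,v)\in\mathcal D.
$$

As in (a), the expression inside the absolute value equals $\langle v,v^*\rangle_F$ for some $v^*$ with $\|v^*\|_F^2\le I$. Now apply (6). □

The fields supplied by Proposition 1 may involve all $m$ observations. To describe the effect of truncating them, define for $t\in\mathcal V$

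$$
R_nt=\sum_{|C|=n+1}\ \sum_{i\in C}\{(t_i)_{C\setminus i}\}^{\mathrm T}\xi_i.
$$

**Lemma 3** *For every $n\ge0$, we have $R_nt=\Pi_{n+1}R_nt$ and*

$$
\|R_nt\|^2\le(n+1)\|\Pi_nt\|_F^2. \tag{7}
$$

*If $(h,t)\in\Gamma$, then $\Pi_{\le n}h-R_nt\in\mathcal N_n$.*

*Proof* The inner sum in $R_nt$ is a Hoeffding component with index $C$. This gives the first claim, and shows that different $C$ contribute orthogonal terms. Given $u$, the vector $\xi_i$ has covariance $F_i$ and is independent of $(t_i)_{C\setminus i}$. Cauchy–Schwarz applied to each inner sum gives

$$
\|R_nt\|^2\le(n+1)\sum_{|C|=n+1}\sum_{i\in C}E\big[\{(t_i)_{C\setminus i}\}^{\mathrm T}F_i\,(t_i)_{C\setminus i}\big].
$$

Each pair $(i,A)$ with $|A|=n$ occurs at most once on the right, which proves (7).

For $w\in\mathcal C$, comparing components by means of (4) gives

$$
D(\Pi_{\le n}w)=\Pi_{\le n}Dw-R_n(Zw).
$$

The left side belongs to $\mathcal N_n$. The maps $\Pi_{\le n}$ and $R_n$ are bounded, so the conclusion extends to $\Gamma$. □

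**Theorem 1** *In model (1) under (LC), the fixed effects blocks satisfy*

$$
\mathcal I_{\beta\beta}\preceq(\widetilde{\mathcal I}_0)_{\beta\beta}\preceq2\,\mathcal I_{\beta\beta}.
$$

*Proof* The first inequality is in Lemma 1. For the second, take $e_\gamma=0$ and apply Lemma 3 with $n=0$ to the pair in Proposition 1(b). Since $\Pi_0S_c=0$ and $R_0x=S_c$, we obtain

$$
\Pi_0S+R_0v^*\in S_c+\mathcal N_0.
$$

The two terms are orthogonal. By (7),

$$
e^{\mathrm T}\widetilde{\mathcal I}_0e\le\|\Pi_0S\|^2+\|R_0v^*\|^2\le I+\|v^*\|_F^2\le2I.\qquad\square
$$

We now allow an arbitrary direction $e$, and show that raising the order removes a fixed proportion of the remaining error.

**Proposition 2** *Assume (LC). For $0\le j<l$, let $a=\sum_{n=j+1}^{l}(n+1)^{-1/2}$. Then*

$$
\widetilde{\mathcal I}_l-\mathcal I\preceq\frac{1}{1+a^2}\,(\widetilde{\mathcal I}_j-\mathcal I).
$$

*Proof* Apply Proposition 1(a) to $h=S_j-S$. This gives $(h,t)\in\Gamma$ with $\|t\|_F^2\le M_j$. Put $G_j=S_j$, and for $j<n\le l$ put

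$$
G_n=S_j-(\Pi_{\le n}h-R_nt)=\Pi_{\le n}S+R_nt.
$$

The second equality holds because $S_j$ has degree at most $j+1\le n$. By Lemma 3, $G_n\in S_c+\mathcal N_n$ for $j\le n\le l$. Hence $E(G_n\mid Y)=S$ and $E(G_nS)=I$. For $n>j$, it follows from (7) that

$$
\|G_n-S\|^2=\|\Pi_{\le n}S\|^2+\|R_nt\|^2-I\le(n+1)\|\Pi_nt\|_F^2. \tag{8}
$$

Let $j\le n<n'\le l$. The function $G_n$ has degree at most $n+1\le n'$, and $G_{n'}$ agrees with $S$ in all degrees up to $n'$. Therefore $E(G_nG_{n'})=E(G_nS)=I$, and so

$$
E\{(G_n-S)(G_{n'}-S)\}=0. \tag{9}
$$

Let $c=a/(1+a^2)$. Choose weights $\alpha_j=1-ca$ and $\alpha_n=c(n+1)^{-1/2}$ for $j<n\le l$. They sum to one, so $\sum_n\alpha_nG_n\in S_c+\mathcal N_l$. By (8) and (9),

$$
M_l\le\sum_{n=j}^l\alpha_n^2\|G_n-S\|^2\le(1-ca)^2M_j+c^2\|t\|_F^2\le\frac{M_j}{1+a^2}.\qquad\square
$$

**Theorem 2** *In model (1) under (LC), the full $q\times q$ matrices satisfy, for every $j\ge0$,*

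$$
0\preceq\widetilde{\mathcal I}_j-\mathcal I\preceq\varepsilon_j\,(\widetilde{\mathcal I}_0-\mathcal I),\qquad\text{where }\ \varepsilon_j=4^{1-\lfloor\sqrt{j+1}\rfloor}.
$$

*Proof* For an integer $r\ge1$, apply Proposition 2 to the orders $r^2-1$ and $(r+1)^2-1$. Then $a$ is the sum of the inverse square roots of $2r+1$ integers with mean $r^2+r+1$. Jensen's inequality gives

$$
a^2\ge\frac{(2r+1)^2}{r^2+r+1}\ge3.
$$

By induction, $M_{r^2-1}\le4^{1-r}M_0$. The result follows because $M_j$ is nonincreasing in $j$. □

The mechanism resembles the decay of inverses of band matrices (Demko et al. 1984). By (4), the operator $D$ couples only neighboring degrees, and by (7) the coupling at degree $n$ has size at most $\sqrt{n+1}$.

**Corollary 1** *Assume (LC).*

(a) (Error bound) $\ \widetilde{\mathcal I}_j-\mathcal I\preceq2\varepsilon_j\operatorname{Blockdiag}(\mathcal I_{\beta\beta},\mathcal J_\gamma)$, *where $\mathcal J_\gamma$ is the FIM of $g(\cdot\mid\gamma)$.*

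(b) (Enclosure) *For $j\ge3$,*

$$
\widetilde{\mathcal I}_j-\frac{\varepsilon_j}{1-\varepsilon_j}(\widetilde{\mathcal I}_0-\widetilde{\mathcal I}_j)\preceq\mathcal I\preceq\widetilde{\mathcal I}_j.
$$

(c) (Standard errors) *If the mixing density is known, then $\mathcal I\preceq\widetilde{\mathcal I}_j\preceq(1+\varepsilon_j)\mathcal I$. The two matrices have the same null space. When they are nonsingular, every standard error based on $\mathcal I$ lies between $1$ and $\sqrt{1+\varepsilon_j}$ times the one based on $\widetilde{\mathcal I}_j$.*

*Proof* (a) A positive semidefinite matrix with two diagonal blocks is at most twice its block-diagonal part. Apply this to $\widetilde{\mathcal I}_0-\mathcal I$. Its first block is bounded by Theorem 1, and its second by taking $w=0$. Then use Theorem 2. Part (b) is a rearrangement of Theorem 2. Part (c) follows by combining Theorems 1 and 2 and inverting. □

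The next result, proved in the Appendix, shows that the order $\sqrt j$ is optimal, even with one fixed effect and one random effect.

**Theorem 3** *Let $u$ be uniform on $(-1,1)$, and let $Y_i\mid u\sim\mathrm N\{(\beta+u)/\sqrt m,\,1\}$. There is no constant $K$ such that*

$$
\widetilde{\mathcal I}_j-\mathcal I\le Ke^{-28\sqrt j}\,\mathcal I\qquad\text{for all }j\text{ and }m.
$$

*Remark 1* Theorem 2 is stable under bounded perturbations of the mixing density. Suppose that $b\le g/g_0\le\kappa b$ on $O$ for a log-concave density $g_0$ and some $b>0$. The supremum and infimum of the ratio of the two posteriors then differ by a factor of at most $\kappa$. Since $\operatorname{Var}\varphi=\inf_cE(\varphi-c)^2$, the posterior inequality (12) in the Appendix holds with an extra factor $\kappa$, as in Holley and Stroock (1987). Proposition 1(a) then gives $\|t\|_F^2\le\kappa\|h\|^2$. Taking $c=a/(\kappa+a^2)$ in Proposition 2 proves Theorem 2 with $4$ replaced by $1+3/\kappa$. Example 5 shows that Theorem 1 has no such extension.

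## 4 Relationship to data augmentation and design

The eigenvalues of $\widetilde{\mathcal I}_w^{-1}(\widetilde{\mathcal I}_w-\mathcal I)$ are the fractions of missing information of the scheme $w$. Under the usual smoothness conditions, the largest is the local convergence rate of the population EM algorithm (Dempster et al. 1977). Lemma 1 and Corollary 1(c) give the following bound.

**Corollary 2** *Suppose that the mixing density is known and satisfies (LC), and that $\mathcal I$ is nonsingular. For each $j$ and $\delta>0$, some scheme of order $j$ has all fractions of missing information at most $\varepsilon_j/(1+\varepsilon_j)+\delta$. In particular, a scheme that does not depend on the data attains $1/2+\delta$.*

The scheme depends on $\theta_0$, and the statement is local. Example 3 shows that a constant field $w$, which is ordinary partial non-centering, does not suffice.

Theorem 1 also allows different experiments to be compared. Let

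$$
H(u)=\sum_i[X_i\ \ Z_i]^{\mathrm T}F_i(u)\,[X_i\ \ Z_i]
$$

be the FIM for $(\beta,u)$ when $u$ is treated as fixed.

**Corollary 3** *Let two models of the form (1) have the same log-concave mixing density. Suppose that $H'(u)\preceq cH(u)$ for all $u$, where $c\ge1$. Then $\mathcal I'_{\beta\beta}\preceq2c\,\mathcal I_{\beta\beta}$.*

*Proof* Formula (5) gives $(\widetilde{\mathcal I}'_0)_{\beta\beta}\preceq c(\widetilde{\mathcal I}_0)_{\beta\beta}$. Apply Theorem 1 to both models. □

Thus, for a given log-concave mixing density, $H$ determines the information on the fixed effects up to a factor of two. No garbling relation between the two experiments is needed. For identically distributed observations, a cluster of size $m$ carries at most twice the information on $\beta$ of $m$ independent draws from the mixture. This is a general bound for the comparison that Raim et al. (2017, Example 3) examined numerically in a finite mixture.

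Consider also any nonnegative design criterion that is monotone and homogeneous of degree one in $\mathcal I_{\beta\beta}$. A design that maximizes it with $(\widetilde{\mathcal I}_j)_{\beta\beta}$ in place of $\mathcal I_{\beta\beta}$ has efficiency at least $1/(1+\varepsilon_j)$.

## 5 Examples

The first four examples evaluate or bound the approximations. The last two show that the assumptions of Theorem 1 are needed. Explicit fields that lie outside $\mathcal C$ are admissible as limits, by cutting off and smoothing.

*Example 1* (Beta-binomial and logit-normal) Let $Y_i$ be Bernoulli with logit $\beta+u$ and conditional variance $F(u)$. Condition (LC) holds if $u$ is normal or is the logit of a beta variable. Write $x=e_\beta$ and $b^\dagger=-(gb)'/g$.

By symmetry we may take $w_C=b_{|C|}(u)\prod_{i\in C}(\xi_i/F)$. Since $f_i\,\xi_i/F=2Y_i-1$ is free of $u$, formula (4) shows that, for $j<m$, $e^{\mathrm T}\widetilde{\mathcal I}_je$ is the infimum of

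$$
E(\sigma+b_0^\dagger)^2+mE\frac{\{b_1^\dagger+F(x-b_0)\}^2}{F}+\sum_{n=2}^{j+1}\binom mnE\frac{(b_n^\dagger-nFb_{n-1})^2}{F^n}
$$

over $b_0,\dots,b_j\in C_c^\infty(O)$, with $b_{j+1}=0$. This is a quadratic problem in $j+1$ functions of one variable. The cluster size enters only through the binomial coefficients.

Theorem 2 also covers the Dirichlet-multinomial model with any number of categories. There the natural parameter has density proportional to $\exp\{\alpha^{\mathrm T}u-\alpha_+\psi(u)\}$, where $\alpha_+>0$ is the total concentration, and this is log-concave.

*Example 2* (Normal–normal) Let $u\sim\mathrm N(0,\tau^2)$ and $Y_i\mid u\sim\mathrm N(\beta+u,1)$, and put $\lambda=m\tau^2$. For $\beta$, the constant field $w=\lambda/(1+\lambda)$ makes $S_c+Dw$ a function of $Y$. Order zero is therefore exact, with value $(\tau^2+1/m)^{-1}$.

For $\gamma=\log\tau$ we have $\sigma=u^2/\tau^2-1$. The field $w=-2u/(\lambda+2)$ satisfies the normal equations of (5), and

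$$
(\widetilde{\mathcal I}_0)_{\gamma\gamma}=\frac{2\lambda}{\lambda+2},\qquad\mathcal I_{\gamma\gamma}=\frac{2\lambda^2}{(1+\lambda)^2}.
$$

The ratio is unbounded as $\lambda\to0$, so Theorem 1 does not extend to variance components.

Order one is exact in this model. If the posterior is $\mathrm N(\mu,\omega^2)$, then $\mu$ is linear in $Y$, and $w=-(u+\mu)\omega^2/\tau^2$ gives $Dw=E(\sigma\mid Y)-\sigma$.

*Example 3* (Poisson-lognormal) Let $m=1$, and let $Y$ be Poisson with mean $e^\eta$, where $\eta=\beta+u$ and $u\sim\mathrm N(0,\tau^2)$. Take $\tau\ge1$ known and $\beta=-\tau^2/2$. Gaussian integration by parts turns the objective in (5) into

$$
E\{w^2/\tau^2+(w')^2+(1-w)^2e^\eta\}.
$$

Its minimum over constant fields is $(1+\tau^2)^{-1}$. The nonlinear field $w=\min\{\max(\eta,0),1\}$ gives

$$
\mathcal I\le\widetilde{\mathcal I}_0\le2P(\eta>0)+E(e^\eta;\,\eta<1)\le(2+e^{1/2})Ee^{\eta/2}\le4e^{-\tau^2/8}.
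$$

The centered, non-centered and partially non-centered FIMs therefore all overstate the information by an unbounded factor as $\tau\to\infty$. The approximation $\widetilde{\mathcal I}_0$ stays within a factor of two.

*Example 4* (Uniform random effects) Let $u$ be uniform on $(-L,L)$ and $Y_i\mid u\sim\mathrm N(\beta+u,\omega^2)$, and put $\lambda=m/\omega^2$. The non-centered FIM is $\lambda$, and the centered complete data model is not regular. The minimizer in (5) is $w=1-\cosh(u\sqrt\lambda)/\cosh(L\sqrt\lambda)$, so

$$
\widetilde{\mathcal I}_0=\frac{\sqrt\lambda}{L}\tanh(L\sqrt\lambda). \tag{10}
$$

By Theorem 1, this is within a factor of two of $\mathcal I$ for every $L$ and $\lambda$.

The marginal density of the sample mean is proportional to a difference of two normal distribution functions. Dominated convergence at its two edges gives, as $L\sqrt\lambda\to\infty$,

$$
\mathcal I/\widetilde{\mathcal I}_0\to\int\frac{\Phi'(z)^2}{\Phi(z)}\,dz\approx0.903,
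$$

where $\Phi$ is the standard normal distribution function. The best constant in Theorem 1 therefore lies between about $1.107$ and $2$.

*Example 5* (A mixing density that is not log-concave) Let $m=1$ and $Y\mid u\sim\mathrm N(\beta+u,1)$, with $\beta=0$. Take

$$
g(u)\propto e^{-u^2/2\tau^2}c(nu),\qquad c(z)=1+\tfrac35\cos z.
$$

With $\rho=\tau^2/(1+\tau^2)$, the marginal density is proportional to

$$
e^{-y^2/\{2(1+\tau^2)\}}\big\{1+\tfrac35e^{-n^2\rho/2}\cos(n\rho y)\big\}.
$$

Hence $\mathcal I\to(1+\tau^2)^{-1}$ as $n\to\infty$.

The average of $1/c$ over a period is $5/4$, so there is a periodic function $\chi$ with $\chi'=1-4/(5c)$. Put $\varphi(u)=\chi(nu)/n$ and $G=\varphi+\varphi'\xi_1$. Integration by parts shows that $G$ is orthogonal to $\mathcal N_0$. Therefore

$$
\widetilde{\mathcal I}_0\ge2E(GS_c)-EG^2=1-E(1-\varphi')^2-E\varphi^2\to\tfrac15.
$$

Taking $\tau$ and then $n$ large makes $\widetilde{\mathcal I}_0/\mathcal I$ arbitrarily large.

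*Example 6* (Outside exponential families) Let $Y=\beta+u+\epsilon$, where $u\sim\mathrm N(0,1)$. Let $\epsilon$ be the sum of independent uniform $(-L,L)$ and $\mathrm N(0,\omega^2)$ variables. Its density is smooth and log-concave.

Formula (5) remains valid with $F$ equal to the location information of $\epsilon$. As in Example 2, $\widetilde{\mathcal I}_0=(1+1/F)^{-1}$. By (10) and Theorem 1, $F\to\infty$ as $\omega\to0$, so $\widetilde{\mathcal I}_0\to1$. On the other hand, $Y-\beta$ is a uniform variable plus normal noise of variance $1+\omega^2$, and (10) gives $\mathcal I\le1/L$. Thus a log-concave likelihood is not enough for Theorem 1.

## 6 Conclusions

For exponential family mixtures of the form (1) with log-concave mixing, an accurate complete data approximation does not require large clusters. A suitable definition of the latent variable gives the information on the fixed effects within a factor of two. Allowing that definition to involve interactions of $j$ observations reduces the error for all parameters at rate $e^{-c\sqrt j}$. The constants are universal, and the rate is optimal up to the value of $c$.

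Several questions remain. The best constant in Theorem 1 is unknown. For parameters of the mixing density, our bound is relative to the error at order zero, and it is open whether some fixed order gives a universal relative bound for normal variance components. The matrices $\widetilde{\mathcal I}_j$ are infima over function spaces. Any finite basis gives an upper bound, but we have not estimated the size of basis needed. Finally, the construction moves the latent variable continuously, so poorly separated finite mixtures require a different method.

## 7 Appendix: additional results

We use the following form of the inequality of Brascamp and Lieb (1976); see Bobkov and Ledoux (2000) for convex domains. Let $K\subset\mathbb R^d$ be bounded, open and convex. Let $U$ and $\varphi$ be smooth near $\overline K$, with $\nabla^2U\succ0$. If $\nu$ is the probability measure on $K$ with density proportional to $e^{-U}$, then

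$$
\operatorname{Var}_\nu(\varphi)\le\int\nabla\varphi^{\mathrm T}(\nabla^2U)^{-1}\nabla\varphi\,d\nu. \tag{11}
$$

*Proof (Lemma 2)* Let $(\varphi,v)\in\mathcal D$ and put $k=\sum_iZ_i^{\mathrm T}F_iv_i$. For almost every $y$, both $\varphi^2$ and $\sum_iv_i^{\mathrm T}F_iv_i$ are integrable under the posterior. Hence $\varphi(\cdot,y)$ and $k(\cdot,y)$ are locally square integrable on $O$.

In the definition of $\mathcal D$, take $w=b(u)a(y)$, with $a$ bounded and $b$ in a countable dense family of smooth compactly supported fields. For almost every $y$ we obtain

$$
-\int\varphi\operatorname{div}(pb)\,du=\int k^{\mathrm T}b\,p\,du
$$

simultaneously for all smooth compactly supported $b$. Mollification extends this to Lipschitz compactly supported $b$. Since $p(\cdot,y)$ is positive and locally Lipschitz, we may replace $b$ by $b/p$. Thus $\varphi(\cdot,y)\in H^1_{\mathrm{loc}}(O)$, with gradient $k$.

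Fix such a $y$, and put $V=-\log g$ and $B=\sum_iZ_i^{\mathrm T}F_iZ_i$. For every $z\in\mathbb R^d$, Cauchy–Schwarz gives

$$
(z^{\mathrm T}k)^2\le(z^{\mathrm T}Bz)\sum_iv_i^{\mathrm T}F_iv_i.
$$

Taking $z=(B+\delta I_d)^{-1}k$ with $\delta>0$ yields

$$
k^{\mathrm T}(B+\delta I_d)^{-1}k\le\sum_iv_i^{\mathrm T}F_iv_i.
$$

Let $K$ be bounded, open and convex, with $\overline K\subset O$. Mollification gives smooth convex $V_n\to V$ uniformly on $K$, and smooth $\varphi_n\to\varphi$ in $H^1(K)$. Apply (11) to $\varphi_n$ and

$$
U=V_n+\sum_i\{\psi_i(\eta_i)-\eta_i^{\mathrm T}y_i\}+\tfrac\delta2|u|^2,
$$

whose inverse Hessian is at most $(B+\delta I_d)^{-1}$. Let $n\to\infty$ and use the preceding bound. Then let $\delta\to0$, and finally let $K$ increase to $O$. Dominated convergence gives

$$
\operatorname{Var}(\varphi\mid Y=y)\le E\Big(\sum_iv_i^{\mathrm T}F_iv_i\ \Big|\ Y=y\Big). \tag{12}
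$$

Taking expectations completes the proof. □

The next proof uses the classical connection between the decay of Hermite coefficients and analytic continuation (Hille 1940).

*Proof (Theorem 3)* By translation we may take $\beta=0$. The sufficient statistic is $T=m^{-1/2}\sum_iY_i=u+z$, where $z=m^{-1/2}\sum_i\xi_i$ is standard normal. Its density is the entire function

$$
\pi(t)=\frac{e^{-t^2/2}}{2\sqrt{2\pi}}\int_{-1}^1e^{tu-u^2/2}\,du,
$$

and $S=-\pi'(T)/\pi(T)$. Neither $\pi$ nor $\mathcal I$ depends on $m$, and $\mathcal I\le1$.

First, $\pi$ has a zero $\mathrm iy_0$ with $0<y_0<2\pi$. Indeed, $\int_0^1\cos(yu)e^{-u^2/2}du$ is positive at $y=0$. At $y=2\pi$, integration by parts shows that it equals

$$
\frac1{2\pi}\int_0^1\sin(2\pi u)\,ue^{-u^2/2}\,du.
$$

This is negative because $ue^{-u^2/2}$ is strictly increasing on $[0,1]$. Hence $\pi'/\pi$ has a pole within distance $\sqrt{1+4\pi^2}<7$ of every point of $(-1,1)$.

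Let $h_n$ be the orthonormal Hermite polynomials, and expand

$$
-\frac{\pi'(u+z)}{\pi(u+z)}=\sum_nc_n(u)h_n(z). \tag{13}
$$

The Hermite generating function gives

$$
h_n(z)=\sum_{|\alpha|=n}\Big(\frac{n!}{\alpha!\,m^n}\Big)^{1/2}\prod_ih_{\alpha_i}(\xi_i).
$$

The products are orthonormal, and each is a Hoeffding component indexed by the support of $\alpha$. The terms with all $\alpha_i\le1$ have total squared norm $\binom mn n!/m^n$, which tends to one as $m\to\infty$. Since $S_j$ has degree at most $j+1$, taking $n=j+2$ gives

$$
\widetilde{\mathcal I}_j-\mathcal I=\|S_j-S\|^2\ge\|\Pi_nS\|^2\ge\binom mn\frac{n!}{m^n}\,Ec_n(u)^2.
$$

Suppose that a constant $K$ as in the statement exists. Letting $m\to\infty$ gives $Ec_n(u)^2\le Ke^{-28\sqrt{n-2}}$ for $n\ge2$. Thus $E\sum_nc_n(u)^2e^{14\sqrt n}<\infty$, and for some $u\in(-1,1)$ we have $c_n(u)=O(e^{-7\sqrt n})$.

Cauchy's estimate for the generating function $e^{zt-t^2/2}$ on the circle $|t|=\sqrt n$ gives, for complex $z$ and $n\ge1$,

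$$
|h_n(z)|\le(n!\,e^nn^{-n})^{1/2}e^{|z|\sqrt n}\le2n^{1/4}e^{|z|\sqrt n}.
$$

The series (13) therefore converges locally uniformly on $|z|<7$ to a holomorphic function. This function agrees with the left side of (13) on the real segment. By the identity theorem, $\pi'/\pi$ has no pole within distance $7$ of $u$, which is a contradiction. □
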